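\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Learning from Copies of States in Quantum Zero-Sum Games:\\ No-Cloning \& Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rules for quantum games, such as \emph{Matrix Multiplicative Weights Update} (MMWU), take as input a classical description of the payoff matrix induced by the opponent's state. We study a learner who instead receives $k$ physical copies of that state after each round and has unlimited quantum memory and computation. For $n$-dimensional strategies, an opponent whose sequence of states is fixed in advance, $33\le T\le n$ rounds and $k\le\sqrt T$, we prove that the minimax regret is
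\[
\Theta\Big(T\min\Big\{1,\sqrt{\tfrac{\log n}{k\log T}}\Big\}\Big).
\]
With one copy per round, regret is therefore linear for a time exponential in the number of qubits, whereas in a classical game one observed action per round gives regret $O(\sqrt{T\log n})$. With $k$ copies, a fixed small average regret takes $n^{\Theta(1/k)}$ rounds, up to a factor of $k$. A learner who prepares her strategy from measurement outcomes, as MMWU with any estimator does, needs $\Omega(n/k)$ rounds. Our lower bounds come from the limits of quantum cloning. Our upper bound rests on a repeated recovery theorem: a quantum memory can be used $M$ times while the error grows only as $\sqrt M$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

No-regret learning is a plausible model of play partly because it asks so little of the players. In a classical game with $n$ actions, a player does not need to know her opponent's mixed strategy. If she sees one realized action per round and runs Multiplicative Weights Update, her expected regret after $T$ rounds is $O(\sqrt{T\log n})$, which is optimal even under full information \cite{freund,cbl}. The time needed to learn is thus proportional to the number of bits in an action.

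In a quantum game, the actions are quantum states sent to a referee. Interest in learning such games comes from quantum refereed games \cite{jw} and from quantum GANs \cite{lloyd}. The basic algorithm is Matrix Multiplicative Weights Update (MMWU) \cite{tsuda,arorakale}, which again has regret $O(\sqrt{T\log n})$. Jain, Piliouras and Sim \cite{jps} showed that its continuous limit also inherits the finer classical structure: in zero-sum games with a fully mixed equilibrium, it conserves a sum of quantum relative entropies and is Poincar\'e recurrent. Later work has carried over general regularizers \cite{lmb}, optimism \cite{vasconcelos} and last-iterate guarantees \cite{su}.

In all of these results, a player is handed an exact description of an $n\times n$ matrix in every round. What her opponent actually produces is a register of $\log_2 n$ qubits. The analogue of seeing a realized action is receiving a copy of that register. A classical observation can be stored and consulted forever, but a quantum one cannot be duplicated, and consulting it may damage it. Hence it is unclear whether a quantum player can learn from what is played in a time polynomial in the number of qubits. We answer this question, and the answer differs from the classical one.

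\paragraph{Contributions.} We consider a learner who knows the game and receives $k$ copies of her opponent's state after each round. The opponent's states form an arbitrary sequence fixed in advance.

We first study learners who measure their copies and prepare a strategy from the outcomes (Section~\ref{sec:measured}). They suffer linear regret for $\Omega(n/k)$ rounds, and MMWU with a standard estimator is optimal among them up to a factor $O(\sqrt{\log n})$ when $k\le n$. We then allow arbitrary quantum processing (Section~\ref{sec:coherent}). Our main result, Theorem~\ref{thm:main}, determines the minimax regret up to absolute constants for $33\le T\le n$ and $k\le\sqrt T$. The bounds behind it give the following picture for $q$-qubit strategies and a fixed small average regret:
\begin{center}
\begin{tabular}{ll}
\hline
Feedback per round & Rounds needed\\
\hline
Exact payoff matrix (known) & $\Theta(q)$\\
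$k$ copies, measured & $\Omega(2^q/k)$\\
$k$ copies, processed coherently & $2^{\Theta(q/k)}$, up to a factor of $k$\\
\hline
\end{tabular}
\end{center}
In particular, learning in $\mathrm{poly}(q)$ rounds is possible exactly when $k=\Omega(q/\log q)$. The lower bounds hold even if the opponent never changes his state. The optimal learner is obtained through a minimax argument, and we make no claim about its computational cost.

Our main technical tool is a repeated recovery theorem (Theorem~\ref{thm:recovery}). It improves the error of $M$ successive uses of a recovery map from $O(M\sqrt\delta)$ \cite{liwinter} to $O(\sqrt{M\delta})$, where $\delta$ is a conditional mutual information. This improvement is what allows our upper bound to meet the lower bound.

\section{Preliminaries and Definitions}
\label{sec:prelims}

\subsection{Quantum Theory}

\paragraph{Basic concepts.} All registers are finite-dimensional and logarithms are natural. A \emph{state} is a positive semi-definite matrix of trace one, and a \emph{channel} is a completely positive trace-preserving map. We write $\tau_A$ for the reduced state of $\tau$ on register $A$, $\langle X,Y\rangle=\Tr(X^\dagger Y)$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. Tensor factors equal to the identity $\id$ are often omitted. The \emph{fidelity} $F(\tau,\omega)=\|\tau^{1/2}\omega^{1/2}\|_1$ satisfies the Fuchs--van de Graaf inequality $\|\tau-\omega\|_1\le2\sqrt{1-F(\tau,\omega)^2}$.

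\paragraph{Measurements.} A channel is \emph{measure-and-prepare} if it has the form $X\mapsto\sum_y\langle P_y,X\rangle\rho_y$, where $\{P_y\}$ is a measurement and the $\rho_y$ are states.

\subsection{Quantum Game Theory}

A two-player zero-sum quantum game \cite{jw,jps} is given by a Hermitian \emph{payoff observable} $R$ on $\C^n\otimes\C^m$. We assume $n\ge2$ and $\|R\|\le1$. If Alice sends $\rho$ and Bob sends $\sigma$, Alice's expected payoff is
\[
u(\rho,\sigma)=\langle R,\rho\otimes\sigma\rangle=\langle\rho,\Phi(\sigma)\rangle,\qquad \Phi(\sigma)=\Tr_B\big(R(\id\otimes\sigma)\big),
\]
and Bob's is $-u(\rho,\sigma)$. Only Alice's payoff enters our results.

\begin{definition}[Learning from copies]\label{def:learner}
A \emph{learner with $k$ copies per round} knows $R$ and $T$ and holds a quantum memory of any finite size. In round $t=1,\dots,T$, she applies a channel to her memory that produces a new memory and an $n$-dimensional register $A_t$. This register goes to the referee and is not returned. Then the state $\sigma_t^{\otimes k}$ is added to her memory, where $\sigma_t$ is Bob's strategy in that round. If $\rho_t$ is the reduced state of $A_t$, her \emph{regret} against the sequence $\sigma_1,\dots,\sigma_T$ is
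\[
\max_\rho\sum_{t=1}^Tu(\rho,\sigma_t)-\sum_{t=1}^Tu(\rho_t,\sigma_t).
\]
The \emph{minimax regret} $\Reg(n,k,T)$ is the supremum over games with $m=n$, of the infimum over learners, of the maximum regret over sequences.
\end{definition}

The matrix $\rho_t$ is a deterministic function of $\sigma_1,\dots,\sigma_{t-1}$. Fixed sequences therefore cover every opponent who reacts to Alice's density matrices, such as one who runs MMWU as in \cite{jps}. They do not cover an opponent who reacts to measurements of the registers $A_t$. We treat that case in Proposition~\ref{prop:adaptive}.

A learner is \emph{measuring} if, for every $t$, the channel from the copies received so far to $A_t$ is measure-and-prepare. This includes every learner who computes a classical description of her next strategy, even from adaptive joint measurements of all her copies. A learner is \emph{balanced} if she emits $k$ registers in round $t$, each with reduced state $\rho_t$. Such a learner gives out as many copies as she receives, as she would have to in symmetric self-play.

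\subsection{Information Theory}

Let $S$ denote the von Neumann entropy. The conditional mutual information of a state on $A\otimes E\otimes B$ is
\[
I(A:B|E)=S(AE)+S(EB)-S(E)-S(AEB).
\]
It is nonnegative by strong subadditivity, and it obeys the chain rule
\[
I(A:B_1\cdots B_K)=\sum_{b=1}^KI(A:B_b|B_1\cdots B_{b-1}).
\]
A mixture of product states on $A\otimes B$ has $S(AB)\ge S(B)$, and hence $I(A:B)\le\log\dim A$.

\section{MMWU with Measured Feedback}
\label{sec:measured}

The direct way to run MMWU on copies is to estimate $\Phi(\sigma_t)$ by a matrix $\hat X_t$ and to play the state proportional to $\exp(\mu\sum_{t'<t}\hat X_{t'})$. The usual estimator from random measurements \cite{guta,hkp} gives the following baseline.

\begin{proposition}\label{prop:mmwu}
In every game there is a measuring learner whose regret against every sequence is at most $2\sqrt{T(1+3m/k)\log n}$.
\end{proposition}

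For $m=n$, this bound is trivial until $T$ exceeds $n/k$. To see that no other estimator avoids this, we introduce the games used in all of our lower bounds.

\begin{definition}[Amplification game]\label{def:game}
Let $j,d\ge1$ be integers with $(d+1)^j\le n$. Write $\C^{d+1}=\C\ket0\oplus\C^d$, where $\C^d$ has basis $\ket1,\dots,\ket d$. Alice's register consists of $j$ \emph{cells} $\C^{d+1}$. Bob's consists of a \emph{label} $\C^j$ and one cell. The payoff observable is $R=\sum_{i=1}^j\ket i\bra i\otimes X_i$, where $\ket i\bra i$ acts on the label and $X_i$ is the operator
\[
X=\sum_{x=1}^d\big(\ket x\bra0\otimes\ket0\bra x+\ket0\bra x\otimes\ket x\bra0\big)
\]
acting on Alice's $i$-th cell and Bob's cell. Both spaces have dimension at most $n$, and we extend $R$ by zero to $\C^n\otimes\C^n$. Note that $\|R\|=1$.
\end{definition}

Fix $\eta>0$ with $\eta^2\le1/2$, and draw independent uniformly random unit vectors $\psi_1,\dots,\psi_j\in\C^d$. In every round, Bob plays
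\begin{equation}\label{eqn:bob}
\sigma=\frac1j\sum_{i=1}^j\ket i\bra i\otimes\ket{\phi_i}\bra{\phi_i},\qquad \ket{\phi_i}=\sqrt{1-\eta^2}\,\ket0+\eta\ket{\psi_i}.
\end{equation}
If $\rho$ is a state of the $j$ cells and $\rho^{(i)}$ is the reduced state of cell $i$, then
\begin{equation}\label{eqn:payoff}
u(\rho,\sigma)=\frac{2a}j\sum_{i=1}^j\mathrm{Re}\,\bra0\rho^{(i)}\ket{\psi_i},\qquad a=\eta\sqrt{1-\eta^2}\ge\frac\eta{\sqrt2}.
\end{equation}
The strategy $\bigotimes_i(\ket0+\ket{\psi_i})/\sqrt2$ earns $a$. To compete with it, Alice must send out about $j$ excitations $\psi_i$ per round, while she receives $k\eta^2$ on average. The next fact says that when $d$ is large she can create hardly any more. It is the single-copy cloning bound of Keyl and Werner \cite{kw}.

\begin{fact}\label{fact:cloning}
Let $\psi\in\C^d$ be a uniformly random unit vector and let $N\ge0$. If a channel maps $\psi^{\otimes N}$ to $r$ cells with reduced states $\omega_1,\dots,\omega_r$, then
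\[
\frac1r\sum_{t=1}^r\E\bra\psi\omega_t\ket\psi\le\frac Nr+\frac{N+1}d.
\]
\end{fact}

\begin{lemma}\label{lemma:amplify}
Let $\sigma$ be as in Equation~\ref{eqn:bob} and put $\nu=kT\eta^2/j$. If a channel maps $\sigma^{\otimes kT}$ to $r$ registers $\C^n$ with reduced states $\rho_1,\dots,\rho_r$, then
\[
\frac1r\sum_{t=1}^r\E\,u(\rho_t,\sigma)\le2a\sqrt{\frac\nu r+\frac{\nu+1}d}.
\]
In particular, the left side is at most $a/2$ whenever
\begin{equation}\label{eqn:conditions}
d\ge32,\qquad \nu\le r/96,\qquad \nu\le d/48.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:measuring}
For every $n\ge33$ there is a game with $m=n$ in which every measuring learner, and every balanced learner, has regret at least $\frac1{28}\min\{T,\sqrt{nT/k}\}$ against some constant sequence.
\end{theorem}

\begin{proof}
Take $j=1$, $d=n-1$ and $\eta^2=\frac1{96}\min\{1,n/(kT)\}$. Then Conditions~\ref{eqn:conditions} hold with $r=kT$. A balanced learner is a channel from $\sigma^{\otimes kT}$ to $kT$ registers, so her expected average payoff is at most $a/2$. For a measuring learner, fix $t$ and repeat the preparation of $A_t$ a total of $kT$ times from the same measurement outcome. Lemma~\ref{lemma:amplify} then gives $\E\,u(\rho_t,\sigma)\le a/2$. In both cases, the regret averaged over $\psi_1$ is at least $Ta/2\ge T\eta/\sqrt8$, and $\sqrt{8\cdot96}<28$.
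\end{proof}

Proposition~\ref{prop:mmwu}, Fact~\ref{fact:cloning} and Lemma~\ref{lemma:amplify} are proved in Appendix~\ref{appsecs:measured}.

\section{Coherent Learning in Quantum Zero-Sum Games}
\label{sec:coherent}

A general learner does not need to know which state she is playing. In the amplification game, for example, she can pass Bob's excitations to the referee without measuring them. We now determine how much such coherent processing helps in the worst case over games.

\begin{theorem}\label{thm:main}
The following bounds hold.
\begin{enumerate}
\item[(i)] If $1\le k\le T$, then in every game, whatever Bob's dimension $m$, there is a learner whose regret against every sequence is at most
\[
14\,T\sqrt{\frac{\log n}{k\log(1+T/k)}}.
\]
\item[(ii)] If $n\ge33$ and $T\le n$, then for every $k\ge1$,
\[
\Reg(n,k,T)\ge\frac T{40}\min\bigg\{1,\sqrt{\frac{\log n}{k\log\max\{T,33\}}}\bigg\}.
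\]
\item[(iii)] If $T\ge n\ge33$, then $\Reg(n,k,T)\ge\frac1{28}\sqrt{nT/k}$.
\end{enumerate}
Consequently, for $33\le T\le n$ and $1\le k\le\sqrt T$, with absolute implied constants,
\[
\Reg(n,k,T)=\Theta\bigg(T\min\bigg\{1,\sqrt{\frac{\log n}{k\log T}}\bigg\}\bigg).
\]
\end{theorem}

For $T\ge n$ and $k\le n$, part (iii) matches Proposition~\ref{prop:mmwu} up to a factor $O(\sqrt{\log n})$. Solving the bounds in (i) and (ii) for $T$ gives the learning time.

\begin{corollary}\label{cor:time}
Let $n\ge33$ and $0<\epsilon<1/40$. If $T\ge k\,n^{196/(k\epsilon^2)}$, then $\Reg(n,k,T)\le\epsilon T$. Conversely, if $\Reg(n,k,T)\le\epsilon T$, then
\[
\max\{T,33\}\ge n^{\min\{1,\;1/(1600k\epsilon^2)\}}.
\]
In particular, for fixed $\epsilon$ and $n=2^q$, average regret $\epsilon$ is attainable in $\mathrm{poly}(q)$ rounds if and only if $k=\Omega(q/\log q)$.
\end{corollary}

The last statement also uses that a learner may discard surplus copies. The lower bounds in Theorem~\ref{thm:main} will follow from Lemma~\ref{lemma:amplify}. The upper bound needs three auxiliary results, which we describe next.

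\subsection{Reusing a Quantum Memory}

\paragraph{Reduction to a Prior.} As in information-theoretic analyses of classical regret \cite{russo,bubeck}, we may assume that the sequence and the comparator are drawn from a known distribution.

\begin{lemma}\label{lemma:minimax}
Fix a game and a number $c$. Suppose that for every distribution of tuples $(\rho,\sigma_1,\dots,\sigma_T)$, some learner satisfies $\E\sum_t[u(\rho,\sigma_t)-u(\rho_t,\sigma_t)]\le c$. Then for every $c'>c$, some learner has regret at most $c'$ against every sequence.
\end{lemma}

\paragraph{Repeated Recovery.} Under a prior, let $A$ hold the comparator $\rho$, let $E$ hold some past copies, and let $B$ hold Bob's next state. If $\delta=I(A:B|E)$ is small, the theorem of Fawzi and Renner \cite{fr} lets Alice produce from $E$ a register whose joint state with $B$ is $O(\sqrt\delta)$-close to that of $A$. This register earns nearly the comparator's payoff. However, $E$ may contain many more than $k$ copies, so she has to use it many times. The triangle inequality bounds the error after $M$ uses by $O(M\sqrt\delta)$, as in the work of Li and Winter \cite{liwinter}. We show that the squared errors add instead.

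\begin{theorem}[Repeated recovery]\label{thm:recovery}
Let $\tau$ be a state on $A\otimes E\otimes B$ and let $\delta=I(A:B|E)$. For every $M\ge1$ there is a channel $\mathcal C$ from $E$ to $M$ registers $A_1,\dots,A_M$, each of the same dimension as $A$, such that $\omega=(\mathcal C\otimes\mathrm{id}_B)(\tau_{EB})$ satisfies
\[
\|\omega_{A_rB}-\tau_{AB}\|_1\le2\sqrt{r\delta}\qquad\text{for }r=1,\dots,M.
\]
\end{theorem}

The channel draws one rotated Petz map at random and applies that same map $M$ times. The proof applies the interpolation method of Wilde \cite{wilde} and Junge et al.\ \cite{jrsww} to a power of the interpolating operator. This power is still a contraction, and its derivative at the origin is linear in the exponent.

\paragraph{Choice of Window.} Suppose that $E$ holds one copy from each of the last $L$ time periods. It costs $L$ copies, so it must be used about $L/k$ times, at an error of about $\sqrt{L\delta/k}$. For a given $L$, the chain rule suggests only $L\delta\lesssim\log n$. However, all window lengths share a single information budget. Since $\sum_L1/L$ diverges, one of them does better by a logarithmic factor.

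\begin{lemma}\label{lemma:window}
Let $\tau$ be a mixture of product states on $A\otimes B_1\otimes\dots\otimes B_K$ with $\dim A=n$. Put $\delta_{b,L}=I(A:B_b|B_{b-L}\cdots B_{b-1})$, where $B_c$ is one-dimensional for $c\le0$. Then for every integer $\Lambda\ge1$,
\[
\sum_{L=1}^\Lambda\sum_{b=1}^K\delta_{b,L}\le(K+\Lambda)\log n.
\]
\end{lemma}

\subsection{Optimal Regret}

We can now assemble the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix a distribution of $(\rho,\sigma_1,\dots,\sigma_T)$ and let $s=\lceil\sqrt{T/k}\,\rceil$. Divide the rounds into $K=\lceil T/s\rceil$ consecutive blocks. Block $b$ has length $s_b\le s$, with equality for $b<K$. Since $k\le T$, we have $sK\le2T$ and $ks^2\le4T$. Let $\bar\sigma_b$ be the average of Bob's states in block $b$, and define
\[
\tau=\E\big[\rho\otimes\bar\sigma_1\otimes\dots\otimes\bar\sigma_K\big]\quad\text{on }A\otimes B_1\otimes\dots\otimes B_K.
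\]

\emph{The window.} Using $2(ks+1)\ge(k+1)(s+1)$, we have
\[
H:=\sum_{L=\lceil k/2\rceil}^{ks}\frac1L\ge\log\frac{2(ks+1)}{k+1}\ge\log(s+1)\ge\frac12\log(1+T/k).
\]
By Lemma~\ref{lemma:window} with $\Lambda=ks$, some integer $L$ with $k/2\le L\le ks$ satisfies
\begin{equation}\label{eqn:goodL}
\sum_{b=1}^K\delta_{b,L}\le\frac{(K+ks)\log n}{LH}.
\end{equation}
Fix this $L$ and put $g=\lfloor ks/L\rfloor\ge1$ and $M=\lceil s/g\rceil$. Since $g\ge ks/(2L)$, we get $M\le2L/k+1\le4L/k$. Let $\mathcal C_b$ be the channel of Theorem~\ref{thm:recovery} for the reduced state of $\tau$ on $A$, $E=B_{b-L}\cdots B_{b-1}$ and $B=B_b$.

\emph{The learner.} At the end of each block $c<K$, Alice permutes the $ks$ copies from that block uniformly at random, independently of everything else. She reserves $g$ of them for each of the next $L$ blocks, which is possible because $gL\le ks$.

At the start of block $b$, she arranges the copies reserved for it into $g$ groups. Each group has one copy from every block $c$ with $\max\{1,b-L\}\le c<b$. She applies $\mathcal C_b$ to each group and obtains $gM\ge s$ registers. She keeps the first $s_b$ of them and plays them during the block in a uniformly random order.

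\emph{The regret.} Fix the sequence. A reserved copy from block $c$ has reduced state $\bar\sigma_c$, and copies from different blocks are independent. Thus each group has reduced state exactly $\bigotimes_c\bar\sigma_c$. Different groups may be correlated, but only the reduced states of single outputs affect the payoff.

Let $\rho'$ be the reduced state of any one output, viewed as a function of the sequence. Averaging over the prior, $\E[\rho'\otimes\bar\sigma_b]$ is one of the states $\omega_{A_rB}$ in Theorem~\ref{thm:recovery}, while $\E[\rho\otimes\bar\sigma_b]=\tau_{AB_b}$. Since $\|R\|\le1$,
\[
\E\big[u(\rho,\bar\sigma_b)-u(\rho',\bar\sigma_b)\big]\le2\sqrt{M\delta_{b,L}}.
\]
Because of the random order, Alice's reduced state in every round of the block is the average $\bar\rho_b$ of the states she kept. Her total payoff in the block is therefore $s_b\,u(\bar\rho_b,\bar\sigma_b)$, and the comparator's is $s_b\,u(\rho,\bar\sigma_b)$. By Cauchy--Schwarz and Equation~\ref{eqn:goodL}, the expected difference over all rounds is at most
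\[
2\sum_bs_b\sqrt{M\delta_{b,L}}\le2\sqrt{TsM\sum_b\delta_{b,L}}\le4\sqrt{\frac{T(sK+ks^2)\log n}{kH}}\le4\sqrt{12}\;T\sqrt{\frac{\log n}{k\log(1+T/k)}}.
\]
As $4\sqrt{12}<14$, Lemma~\ref{lemma:minimax} proves (i).

(ii) Let $D=\max\{T,33\}\le n$ and use the amplification game with
\[
d=D-1,\qquad j=\Big\lfloor\frac{\log n}{\log D}\Big\rfloor\ge\frac{\log n}{2\log D},\qquad \eta^2=\min\Big\{\frac12,\frac j{96k}\Big\}.
\]
Any learner is a channel from $\sigma^{\otimes kT}$ to $r=T$ registers. We have $\nu\le T/96\le d/48$, so Conditions~\ref{eqn:conditions} hold. By Lemma~\ref{lemma:amplify}, the regret averaged over $\psi_1,\dots,\psi_j$ is at least
\[
\frac{Ta}2\ge\frac{T\eta}{\sqrt8}\ge T\min\bigg\{\frac14,\sqrt{\frac{\log n}{1536\,k\log D}}\bigg\},
\]
which proves (ii).

(iii) Take $j=1$, $d=n-1$ and $\eta^2=n/(96kT)$. Then $\nu=n/96$, so Conditions~\ref{eqn:conditions} hold with $r=T$. The averaged regret is at least $T\eta/\sqrt8\ge\frac1{28}\sqrt{nT/k}$.

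The final statement follows from (i) and (ii), since regret never exceeds $2T$ and $\log(1+T/k)\ge\frac12\log T$ when $k\le\sqrt T$.
\end{proof}

The learner in part (i) plays correlated registers, which an opponent who measures them might exploit. A simpler learner withstands this at the cost of a factor $O(\sqrt{\log(1+T)})$.

\begin{proposition}\label{prop:adaptive}
Let $k\le T$, and allow Bob to choose $\sigma_t$ from the outcomes of measurements on $A_1,\dots,A_{t-1}$. Given this choice, the copies he supplies are still in the state $\sigma_t^{\otimes k}$ and uncorrelated with all other registers. In every game there is a learner whose expected regret against every such opponent is at most $3T\sqrt{(\log n)/k}$.
\end{proposition}

The remaining proofs for this section are in Appendix~\ref{appsecs:coherent}.

\section{Conclusion}
\label{sec:conclusion}

When players are given matrices, learning in quantum zero-sum games closely follows the classical theory, down to its conservation laws and recurrence \cite{jps}. When players are given states, each move can use up part of what they have observed, and the worst-case regret depends on the rate at which copies arrive. We determined this dependence up to constants for fixed sequences with $33\le T\le n$ and $k\le\sqrt T$. We also showed that a learner who must give out as many copies as she receives cannot guarantee small average regret in fewer than $\Omega(n/k)$ rounds.

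Several questions remain open:
\begin{itemize}
\item finding the exact logarithmic factors when $T>n$, when $k$ is close to $T$, and when the opponent measures the learner's registers,
\item identifying classes of games in which the coherent learner has an efficient circuit, and
\item deciding whether players who know only their own payoffs can reach a coarse correlated equilibrium by exchanging polynomially many qubits, using a protocol that need not be no-regret.
\end{itemize}

\appendix

\section{Additional Related Work}
\label{appsecs:related}

\paragraph{Feedback in Quantum Games.} Full-information learning has recently been extended to deviations by channels \cite{sarkar}. Learning from scalar payoffs is studied in \cite{lmbb} and, in the related bandit PCA problem, in \cite{pca}. In these models the learner holds a classical description of her strategy. Vlatakis-Gkaragkounis and Xiong \cite{vx} study limits on the convergence of uncoupled learners with finite quantum memory. Our question concerns regret and places no bound on the size of the memory. We know of no earlier determination of the minimax regret in the model of Definition~\ref{def:learner}.

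\paragraph{Learning from Copies.} Gentle measurements allow copies of a state to be reused for many classical decisions \cite{ar,bo}, and quantum bandits use copies to choose among classical arms \cite{ng}. In our problem the decisions are themselves quantum states, which is why cloning becomes the obstacle. The amplification game is modelled on the quantum limit for linear amplifiers \cite{caves}.

\paragraph{Information-Theoretic Tools.} The use of the chain rule to make a conditional mutual information small is familiar from quantum de Finetti theorems \cite{bh} and from classical prediction with a sliding window \cite{sharan}. The selection of a scale through a divergent series is in the spirit of the entropy decrement argument \cite{tao}. The idea of iterating a recovery map is due to Li and Winter \cite{liwinter}. They used it to show that a state with squashed entanglement $E_{\mathrm{sq}}=\frac12\inf I(A:B|E)$ is within trace distance $O(M\sqrt{E_{\mathrm{sq}}})$ of an $M$-extendible state. Permuting the outputs in Theorem~\ref{thm:recovery} at random improves this to $O(\sqrt{ME_{\mathrm{sq}}})$.

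\section{Proofs from Section~\ref{sec:measured}}
\label{appsecs:measured}

Let $P_N$ be the projector onto the symmetric subspace of $(\C^d)^{\otimes N}$, and let $d_N=\binom{N+d-1}N$ be its rank. We use the standard identity $\E(\ket\psi\bra\psi)^{\otimes N}=P_N/d_N$ for a uniformly random unit vector $\psi\in\C^d$.

\subsection{Proof of Proposition~\ref{prop:mmwu}}
\begin{proof}
Measure a copy of $\sigma$ with the measurement $\{m\ket\phi\bra\phi\,d\phi\}$, where $d\phi$ is the uniform distribution on unit vectors. Any finitely supported distribution with the same first three moments of $\ket\phi\bra\phi$ works equally well, and one exists by Carath\'eodory's theorem. Put $\hat\sigma=(m+1)\ket\phi\bra\phi-\id$. With $W$ the swap operator, the identity above for $N=2,3$ gives
\[
\E\hat\sigma=\sigma,\qquad \E[\hat\sigma\otimes\hat\sigma]=\frac{(m+1)W-\id}{m+2}\,(\id+\sigma\otimes\id+\id\otimes\sigma).
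\]
Let $Y=\Phi(\hat\sigma)$. Then $\E Y=\Phi(\sigma)$ and $\|Y\|\le\|\hat\sigma\|_1\le2m$. In an eigenbasis of $\sigma$ with eigenvalues $p_x$, put $R_{xy}=\Phi(\ket y\bra x)$. Then
\[
\E Y^2=\frac{m+1}{m+2}\sum_{x,y}(1+p_x+p_y)R_{xy}R_{xy}^\dagger+\frac{\Phi(\sigma)^2-\Phi(\id+\sigma)^2}{m+2}\le3m\id,
\]
because $\sum_{x,y}R_{xy}R_{xy}^\dagger=\Tr_BR^2\le m\id$ and $\|\Phi(\sigma)\|\le1$.

Let $w=1+3m/k$. If $w\log n>T$, the claimed bound exceeds $2T$ and is trivial. Otherwise $\mu=\sqrt{\log n/(Tw)}$ is at most $1/w$, so $\mu\le1$ and $\|\mu Y/k\|\le1$. From $e^x\le1+x+x^2$ for $|x|\le1$ and $\log x\le x-1$, we obtain
\[
\log\E e^{\mu Y/k}\le\frac\mu k\Phi(\sigma)+\frac{3m\mu^2}{k^2}\id.
\]

Let $\hat X_t$ be the average of the $k$ independent estimates from round $t$. Put $G_t=\mu\sum_{t'<t}\hat X_{t'}$ and $Z_t=\Tr\,e^{G_t}$. Alice prepares $\hat\rho_t=e^{G_t}/Z_t$, so that $\rho_t=\E\hat\rho_t$. For a fixed Hermitian $G$ and a random Hermitian $Y'$, Lieb's concavity theorem gives $\E\,\Tr\,e^{G+Y'}\le\Tr\exp(G+\log\E e^{Y'})$; see \cite{tropp}. Applying this once per copy, and then the Golden--Thompson inequality, yields
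\[
\E[Z_{t+1}\mid G_t]\le e^{3m\mu^2/k}\,\Tr\,e^{G_t+\mu\Phi(\sigma_t)}\le Z_t\exp\big(\mu\,u(\hat\rho_t,\sigma_t)+w\mu^2\big).
\]
By Jensen's inequality, $\E\log Z_{T+1}\le\log n+\mu\sum_tu(\rho_t,\sigma_t)+Tw\mu^2$. For every state $\rho$ we also have $\E\log Z_{T+1}\ge\E\langle\rho,G_{T+1}\rangle=\mu\sum_tu(\rho,\sigma_t)$. The regret is thus at most $(\log n)/\mu+Tw\mu=2\sqrt{Tw\log n}$.
\end{proof}

\subsection{Proof of Fact~\ref{fact:cloning}}
We include a proof because our outputs have the extra direction $\ket0$ and we do not assume $N\le r$.
\begin{proof}
Restrict the channel to the symmetric subspace and let $J\ge0$ be its Choi matrix in a real orthonormal basis, so that $\Tr J=d_N$. Then
\[
\sum_t\E\bra\psi\omega_t\ket\psi=\Big\langle J,\sum_t\Omega_t\Big\rangle\le d_N\Big\|\sum_t\Omega_t\Big\|,
\]
where $\Omega_t$ is $P_{N+1}/d_{N+1}$, acting on the $N$ inputs and output $t$, with the inputs transposed.

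We have $P_{N+1}=\frac1{N+1}P_N(\id+\sum_{l=1}^NW_{l,t})P_N$, where $W_{l,t}$ swaps input $l$ with output $t$. The partial transpose of $W_{l,t}$ is $d\,\Pi_{l,t}$, where $\Pi_{l,t}$ projects these two registers onto $d^{-1/2}\sum_{x=1}^d\ket x\ket x$. We extend these operators by zero to the direction $\ket0$ of output $t$. Since $(N+1)d_{N+1}=(N+d)d_N$,
\[
d_N\Big\|\sum_t\Omega_t\Big\|\le\frac{r+d\sum_{l=1}^N\|\sum_t\Pi_{l,t}\|}{N+d}.
\]
For $t\ne t'$ we have $\|\Pi_{l,t}\Pi_{l,t'}\|\le1/d$. The norm of $\sum_t\Pi_{l,t}$ equals that of the block Gram matrix $(\Pi_{l,t}\Pi_{l,t'})_{t,t'}$, so it is at most $1+(r-1)/d$. The total is therefore at most
\[
\frac{r+N(d+r-1)}{N+d}\le N+\frac{r(N+1)}d.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:amplify}}
\begin{proof}
We may assume that every output lies in $(\C^{d+1})^{\otimes j}$. Indeed, measuring whether it does, and replacing it by $\ket0^{\otimes j}$ if it does not, leaves the payoff unchanged.

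Fix $i$. Condition on the vectors $\psi_{i'}$ with $i'\ne i$ and on the labels of the $kT$ copies, which are independent and uniform. If $h$ copies have label $i$, the only part of the input that depends on $\psi_i$ is
\[
\phi_i^{\otimes h}=\sum_{N=0}^h\sqrt{\binom hN\eta^{2N}(1-\eta^2)^{h-N}}\;J_N\psi_i^{\otimes N}.
\]
Here $J_N$ is the isometry that places $N$ vectors among $h$ cells in a uniform superposition of positions and fills the other cells with $\ket0$. It does not depend on $\psi_i$.

Multiplying $\psi_i$ by a uniformly random phase changes neither its distribution nor the projector $\ket{\psi_i}\bra{\psi_i}$, and it cancels the cross terms between different values of $N$. To compute $\E\bra{\psi_i}\rho_t^{(i)}\ket{\psi_i}$, we may therefore take the input to be $J_N\psi_i^{\otimes N}$, with $N$ binomial and independent of $\psi_i$. Averaged over the labels, $\E N=\nu$. The bound in Fact~\ref{fact:cloning} is affine in $N$, so
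\[
\frac1r\sum_t\E\bra{\psi_i}\rho_t^{(i)}\ket{\psi_i}\le\frac\nu r+\frac{\nu+1}d.
\]
Now $|\bra0\rho_t^{(i)}\ket{\psi_i}|^2\le\bra{\psi_i}\rho_t^{(i)}\ket{\psi_i}$, and the first claim follows from Equation~\ref{eqn:payoff} and Jensen's inequality. Under Conditions~\ref{eqn:conditions}, the quantity under the square root is at most $\frac1{96}+\frac1{48}+\frac1{32}=\frac1{16}$.
\end{proof}

\section{Proofs from Section~\ref{sec:coherent}}
\label{appsecs:coherent}

\subsection{Proof of Lemma~\ref{lemma:minimax}}
\begin{proof}
Let $\mathcal X$ be the compact set of tuples $(\rho,\sigma_1,\dots,\sigma_T)$. Each learner defines a continuous function $f=\sum_t[u(\rho,\sigma_t)-u(\rho_t,\sigma_t)]$ on $\mathcal X$. The set $\mathcal F$ of these functions is convex, because a learner can toss a coin to choose between two others.

If the conclusion fails, then $\mathcal F$ is disjoint from the open convex set $\mathcal U=\{h\in C(\mathcal X):\max h<c'\}$. The Hahn--Banach and Riesz theorems give a nonzero signed measure $\pi$ with $\int h\,d\pi\le\int f\,d\pi$ for all $h\in\mathcal U$ and $f\in\mathcal F$. Since $\mathcal U$ is closed under subtracting nonnegative functions, $\pi$ is positive, and we normalize it to a probability measure. Constant functions $h$ then show that $\int f\,d\pi\ge c'$ for every $f\in\mathcal F$, contrary to the hypothesis.
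\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}
\begin{proof}
We may assume that $\tau$ is positive definite. The general case follows by approximation, because entropy is continuous and the set of channels is compact.

\emph{The channel.} For $z\in\C$, let $Q_z=\tau_{AE}^{z/2}\tau_E^{-z/2}$. For real $t$, the matrix $Q_{\ii t}$ is unitary, and
\begin{equation}\label{eqn:tp}
\Tr_A\big(Q_{1+\ii t}^\dagger Q_{1+\ii t}\big)=\tau_E^{-(1-\ii t)/2}\,\tau_E\,\tau_E^{-(1+\ii t)/2}=\id_E.
\end{equation}
Hence the rotated Petz map $\mathcal R_t(X)=Q_{1+\ii t}(\id_A\otimes X)Q_{1+\ii t}^\dagger$ is a channel from $E$ to $AE$. The channel $\mathcal C$ draws a single $t$ from the probability density
\[
\beta(t)=\frac\pi{2(\cosh\pi t+1)}.
\]
It applies $\mathcal R_t$ to $E$ a total of $M$ times, sets aside the $r$-th new register as $A_r$, and finally discards $E$. Given $t$, the reduced state on $A_rEB$ just after step $r$ is
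\[
\omega_{r,t}=\mathcal R_t\circ(\Tr_A\circ\mathcal R_t)^{r-1}(\tau_{EB}).
\]
Later steps act only on $E$, so $\omega_{A_rB}=\int\beta(t)\,\Tr_E\,\omega_{r,t}\,dt$.

\emph{An analytic family of contractions.} Regard the matrices on $EB$ and on $AEB$ as Hilbert spaces under $\langle\cdot,\cdot\rangle$. Define linear maps from the first to the second by
\[
U_z(X)=Q_z\,\big(\id_A\otimes X\tau_{EB}^{-(1-z)/2}\big)\,\tau^{(1-z)/2}.
\]
The family $U_z$ is entire and is bounded on the strip $0\le\mathrm{Re}\,z\le1$. For $z=\ii t$, unitarity of $Q_{\ii t}$ and $\Tr_A\tau=\tau_{EB}$ give $\|U_z(X)\|_2=\|X\|_2$. For $z=1+\ii t$, the two matrix powers to the right of $X$ are unitary, so
\begin{equation}\label{eqn:physical}
U_{1+\ii t}(X)\,U_{1+\ii t}(X)^\dagger=\mathcal R_t(XX^\dagger).
\end{equation}
By Equation~\ref{eqn:tp}, $U_{1+\ii t}$ is also an isometry. The maximum principle for bounded analytic functions, applied to $\langle Y,U_z(X)\rangle$, shows that $U_z$ is a contraction throughout the strip.

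Let $V=U_0$ and let $V^*$ be its adjoint. For every matrix $C$ on $EB$ we have $V(CX)=(\id_A\otimes C)V(X)$. Taking adjoints gives $CV^*(Y)=V^*((\id_A\otimes C)Y)$ for every $C$, and so $\|CV^*(Y)\|_2\le\|(\id_A\otimes C)Y\|_2$. Since $C$ is arbitrary,
\begin{equation}\label{eqn:discard}
V^*(Y)\,V^*(Y)^\dagger\le\Tr_A(YY^\dagger).
\end{equation}

\emph{A power of the family.} Put $\xi=\tau_{EB}^{1/2}$. This is a unit vector with $V(\xi)=\tau^{1/2}$. Consider
\[
f(z)=\big\langle\xi,(V^*U_z)^r\xi\big\rangle=\big\langle\tau^{1/2},\,U_z(V^*U_z)^{r-1}\xi\big\rangle.
\]
Then $|f|\le1$ on the strip. Since $V^*U_0$ is the identity, $f(0)=1$. Moreover $U_z(\xi)=\tau_{AE}^{z/2}\tau_E^{-z/2}\tau_{EB}^{z/2}\tau^{(1-z)/2}$, so the product rule gives
\[
f'(0)=r\,\Big\langle\tau^{1/2},\frac d{dz}U_z(\xi)\Big|_{z=0}\Big\rangle=\frac r2\Tr\big[\tau(\log\tau_{AE}-\log\tau_E+\log\tau_{EB}-\log\tau)\big]=-\frac{r\delta}2.
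\]

Now let $z=1+\ii t$ and $Y=U_z(V^*U_z)^{r-1}\xi$. Applying Equations~\ref{eqn:physical} and~\ref{eqn:discard} alternately, and using that channels preserve the semi-definite order, we get $YY^\dagger\le\omega_{r,t}$. Hence $Y=\omega_{r,t}^{1/2}C$ for some $C$ with $\|C\|\le1$, and
\begin{equation}\label{eqn:fidelity}
|f(1+\ii t)|=\big|\Tr(\tau^{1/2}\omega_{r,t}^{1/2}C)\big|\le F(\tau,\omega_{r,t}).
\end{equation}

\emph{From the derivative to the boundary.} The function $h=1-\mathrm{Re}\,f$ is bounded, nonnegative and harmonic on the strip. We apply Poisson's formula for the strip and drop the nonnegative contribution of the line $\mathrm{Re}\,z=0$. For $0<\theta<1$, this gives
\[
h(\theta)\ge\int_{\mathbb R}\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}\,h(1+\ii t)\,dt.
\]
Divide by $\theta$ and let $\theta\to0$. By Fatou's lemma and Equation~\ref{eqn:fidelity},
\[
\int\beta(t)\big(1-F(\tau,\omega_{r,t})\big)\,dt\le\int\beta(t)\,h(1+\ii t)\,dt\le\frac{r\delta}2.
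\]
Finally, the Fuchs--van de Graaf inequality, the bound $1-F^2\le2(1-F)$ and Jensen's inequality give
\[
\|\omega_{A_rB}-\tau_{AB}\|_1\le\int\beta(t)\,\|\omega_{r,t}-\tau\|_1\,dt\le2\sqrt{r\delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:window}}
\begin{proof}
Group the pairs $(b,L)$ by the starting index $c=b-L$, which takes at most $K+\Lambda$ values. For fixed $c$, the quantities $\delta_{b,b-c}=I(A:B_b|B_c\cdots B_{b-1})$ are distinct terms in the chain rule for $I(A:B_c\cdots B_K)$. All terms of that expansion are nonnegative. Their sum is at most $\log n$, because $\tau$ is a mixture of product states.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:adaptive}}
\begin{proof}
Consider learners who, in round $t$, take one unused copy from each of the previous $\min\{k,t-1\}$ rounds and apply a channel $\mathcal C_t$ whose only output is $A_t$. Mixing the channels $\mathcal C_t$ round by round shows that the regret functions of this class form a convex set. The proof of Lemma~\ref{lemma:minimax} therefore applies within the class.

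Given a prior, apply Lemma~\ref{lemma:window} to $\tau=\E[\rho\otimes\sigma_1\otimes\dots\otimes\sigma_T]$ with $\Lambda=k$. Some $L\le k$ has $\sum_t\delta_{t,L}\le2T(\log n)/k$. Theorem~\ref{thm:recovery} with $M=1$ then gives a learner in the class whose expected loss to the comparator is at most
\[
2\sum_t\sqrt{\delta_{t,L}}\le\sqrt8\,T\sqrt{(\log n)/k}.
\]
Hence some learner in the class has regret at most $3T\sqrt{(\log n)/k}$ against every fixed sequence.

Now let Bob adapt, and condition on his classical record at the start of round $t$. The unused copies are uncorrelated with everything else. So the conditional state of $A_t$ is the same function of $\sigma_1,\dots,\sigma_{t-1}$ as it is against a fixed sequence. The bound thus holds for the conditional payoffs along every realized sequence, and the claim follows by taking expectations.
\end{proof}

\end{document}
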